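# A threshold on the ordering cone for convergence rates in potential strong vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of values and subgradients are needed to solve a strong vector equilibrium problem on a bounded convex subset of a Hilbert space. The subgradients are bounded, and the values lie in a Banach space ordered by an arbitrary nontrivial closed convex pointed cone $C$. For solvable potential problems, that is, for ideal minimization of cone-convex maps, the answer is governed by one index $q=q(C)\in[1,\infty]$. If $q<2$, the dimension-free deterministic complexity is $\varepsilon^{-2q/(2-q)+o(1)}$, and a projection algorithm attains it. If $q\ge2$, no deterministic or randomized method has a dimension-free rate. The positive cone of an infinite-dimensional $L^p$ space has index $p$. The upper bound extends to non-potential problems with a Minty solution when the error is measured against that solution. For the full residual, even solvable monotone problems have no dimension-free rate in any infinite-dimensional Banach lattice.

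**Keywords:** Strong vector equilibrium problem, ideal minimizer, ordering cone, metric projection, oracle complexity.

**2020 MSC:** 49J40, 90C29, 90C60, 46B40.

## 1. Introduction

Let $X$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $Z$ be a real Banach space and $C\ne\{0\}$ a closed convex pointed cone in $Z$. We write $z\le z'$ when $z'-z\in C$. Given $f:X\times X\to Z$, the strong vector equilibrium problem asks for $x^*\in X$ with
$$f(x^*,y)\in C,\quad\forall y\in X.\tag{SVEP}$$
The associated Minty problem asks for $x^*\in X$ with
$$f(y,x^*)\in -C,\quad\forall y\in X.\tag{MP}$$
We call the problem *potential* if $f(x,y)=G(y)-G(x)$. Both problems then ask for an ideal minimizer of $G$, that is, a point with $G(x^*)\le G(y)$ for all $y\in X$.

Iusem and Sosa [6] solved scalar equilibrium problems by treating MP as a convex feasibility problem. Wang and Li [14] carried this over to SVEP for cones with nonempty interior. Huang, Wang and Mao [5] removed the interior assumption, in order to cover the positive cones of $\ell^p$ and $L^p$. They proved convergence for compact $X$, under a directedness condition on $f$, when MP is solvable.

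Each iteration in [5] requires an approximate ideal maximizer of $f(\cdot,x_m)$ over the intersection of $X$ with a ball. For a potential problem with $X$ in the unit ball, such a point is already an approximate solution. The cost of solving SVEP from evaluations of $f$ is therefore left open.

Quantitative results exist in neighboring settings. Scalar Lipschitz convex minimization has dimension-free complexity of order $\varepsilon^{-2}$ [10]. Anagnostides, Farina, Sandholm and Zhang [1] solve finite-dimensional Lipschitz variational inequalities with a Minty solution in polynomial time. Ideal minimization of finitely many objectives is studied in [4, 7] under the name of aligned multi-objective optimization. Kretzu, Ullrich and Efroni [7] obtain rates independent of the number of objectives, provided that the optimal values are given to the algorithm.

Here no optimal value is given, and we ask which ordering cones allow a rate at all. Put $\rho(z)=\operatorname{dist}(z,-C)$. Let $q(C)$ be the infimum of the exponents $q\ge1$ for which there is an $M$ with
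$$\Big(\sum_k\rho(u_k)^q\Big)^{1/q}\le M\rho\Big(\sum_ku_k\Big)\quad\text{for all finite families }(u_k)\text{ in }C.\tag{1.1}$$

Our main result, Theorem 5.6, concerns solvable potential problems with normalized diameter and subgradients.

- If $q=q(C)<2$, the optimal deterministic number of evaluations for accuracy $\varepsilon$, uniformly over $H$ and $X$, is $\varepsilon^{-2q/(2-q)+o(1)}$.
- If $q(C)\ge2$, no fixed number of evaluations suffices for accuracy $1/8$, even with randomization.

Thus the spaces $L^p$ that motivated [5] divide at $p=2$, and the existence of interior points does not decide the question.

Section 3 studies an auxiliary projection problem that supplies search directions. Section 4 gives the algorithm, which also applies to non-potential problems with a weaker error measure. Section 5 proves the lower bounds. It also shows that, in infinite-dimensional Banach lattices, the weaker measure cannot be replaced by the full residual.

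## 2. Preliminaries

The function $\rho$ is sublinear and nondecreasing for the order of $Z$. Moreover, $\rho(z)\le\|z\|$, $\operatorname{dist}(z,C)=\rho(-z)$, and $\rho(u)>0$ for $u\in C\setminus\{0\}$. In a Banach lattice, $\rho(z)=\|z^+\|$.

We write $P_K$ for the metric projection onto a closed convex set $K\subseteq H$. The space $\mathbb R^n$ has the Euclidean norm unless another is indicated. Its unit ball is $\mathbb B^n$, and its probability simplex is $\Delta_n$.

**Definition 2.1.** The cone $C$ *satisfies a lower $q$-estimate with constant $M\ge1$* if (1.1) holds. The *index* $q(C)$ is the infimum of all such $q$, and is $\infty$ if there is none.

A lower $q$-estimate implies a lower $q'$-estimate for every $q'>q$.

**Example 2.2.**

(i) The positive cone of an infinite-dimensional $L^p(\mu)$ has index $p$. For $p<\infty$, the inequality $\sum u_k^p\le(\sum u_k)^p$ gives a lower $p$-estimate with $M=1$. Disjoint unit vectors exclude smaller exponents, also when $p=\infty$.

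(ii) For $1\le p<\infty$, the same holds for the positive semidefinite cone in the self-adjoint Schatten class $S_p$ over $\ell^2$. This follows from McCarthy's inequality $\operatorname{tr}a^p+\operatorname{tr}b^p\le\operatorname{tr}(a+b)^p$ for $a,b\ge0$ [9].

(iii) If some $\lambda\in Z^*$ satisfies $\lambda(u)\ge\|u\|$ on $C$, then $C$ satisfies a lower $1$-estimate with $M=\|\lambda\|$. This covers finite-dimensional cones and the Lorentz cone in $\mathbb R\times\ell^2$.

**Definition 2.3.** A bounded linear operator $A:H\to Z$ is a *$C$-contraction* if $\rho(Ah)\le\|h\|$ for all $h\in H$. It is a *subgradient* of $G:X\to Z$ at $x$ if $G(y)\ge G(x)+A(y-x)$ for all $y\in X$.

Every operator of norm at most one is a $C$-contraction. A map with a subgradient at every point is $C$-convex.

**Definition 2.4.** Let $\operatorname{diam}X\le1$. An *instance* is a bifunction $f$ such that:

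- (A1) $f(x,x)=0$ for all $x\in X$;
- (A2) for all $x,y\in X$, the map $f(x,\cdot)$ has a subgradient at $y$ that is a $C$-contraction;
- (A3) MP has a solution.

An *oracle call* at $(x,y)$ returns $f(x,y)$ and one such subgradient, whose selection is part of the instance. For a potential instance we count calls to $G$ instead. A call at $x$ returns $G(x)$ and a $C$-contractive subgradient of $G$ at $x$. Two calls to $G$ simulate one call to $f$.

Other bounds on the diameter and the subgradients reduce to these by scaling. For a solution $x^*$ of MP, define
$$\operatorname{res}(x)=\sup_{y\in X}\operatorname{dist}(f(x,y),C),\qquad \operatorname{gap}(x)=\operatorname{dist}(f(x,x^*),C).$$
The residual vanishes exactly at the solutions of SVEP. In general $\operatorname{gap}\le\operatorname{res}$. For potential instances,
$$\operatorname{res}(x)=\operatorname{gap}(x)=\rho(G(x)-G(x^*)).\tag{2.1}$$

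**Definition 2.5.** A *deterministic method* knows $H,X,Z,C$ and $\varepsilon$. It chooses its queries and its output in $X$ by arbitrary rules, defined on all sequences of earlier answers. A *randomized method* is a probability distribution over deterministic methods with a common number of calls.

Let $N_C(\varepsilon)$ be the least $N$ such that, for every $H$ and $X$, some deterministic method with $N$ calls returns a point of residual at most $\varepsilon$ on every potential instance. Define $R_C(\varepsilon)$ likewise for randomized methods with success probability at least $1/2$. Either number may be $\infty$, and $R_C\le N_C$.

Only oracle calls are counted. We make no claim about arithmetic cost.

The *upper index* of a Banach lattice is the infimum of the $q\ge1$ for which an inequality $(\sum\|z_k\|^q)^{1/q}\le M\|\sum z_k\|$ holds for all finite disjoint families. It is $\infty$ if there is no such $q$. We shall use Krivine's theorem in the following form.

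**Theorem 2.6** ([8]; see also [13]). *Let $E$ be an infinite-dimensional Banach lattice with upper index $q\in[1,\infty]$. For every $m\ge1$ and $\eta\in(0,1)$, there are disjoint positive $z_1,\dots,z_m\in E$ such that*
$$(1-\eta)\|a\|_q\le\Big\|\sum_ka_kz_k\Big\|\le\|a\|_q,\quad\forall a\in\mathbb R^m.$$

## 3. Auxiliary problem

In Sections 3 and 4 we assume that $C$ satisfies a lower $q$-estimate with constant $M$, where $1\le q<2$. We fix $\varepsilon\in(0,1]$ and put
$$r=\frac{2q}{2-q},\qquad m=\big\lceil(2M/\varepsilon)^r\big\rceil.$$
Note that $1/r=1/q-1/2$.

For a $C$-contraction $A$, define
$$K(A)=\{h\in H:Ah\in C\},\qquad Y(A)=\{h\in K(A):\|h\|\le1,\ \rho(Ah)\ge\varepsilon\}.$$
These sets describe what one subgradient reveals about the position of a solution.

**Proposition 3.1.** *Let $f$ be an instance, let $x^*$ solve MP, and let $A$ be the subgradient returned at $(x,x)$. Then $x-x^*\in K(A)$. If $\operatorname{gap}(x)\ge\varepsilon$, then $x-x^*\in Y(A)$.*

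*Proof.* The subgradient inequality and (A1) give $A(x-x^*)\ge-f(x,x^*)\ge0$. Since $\rho$ is nondecreasing, $\rho(A(x-x^*))\ge\operatorname{gap}(x)$. Finally, $\|x-x^*\|\le1$. □

When $Y(A)\ne\emptyset$, consider the auxiliary problem
$$\text{minimize }\|h\|\quad\text{over}\quad h\in\Gamma(A):=\overline{\operatorname{co}Y(A)+K(A)}.\tag{AP}$$
It involves only the known operator $A$, and its unique solution is $P_{\Gamma(A)}(0)$. The next theorem bounds its value from below. The proof uses Maurey's sampling argument [11].

**Theorem 3.2.** *Every point of $\Gamma(A)$ has norm at least $m^{-1/2}$.*

*Proof.* Let $\bar h\in\operatorname{co}Y(A)$ and $k\in K(A)$. Take independent, finitely supported random vectors $h_1,\dots,h_m$ in $Y(A)$, each with mean $\bar h$. Then $\mathbb E\|\sum_i(h_i-\bar h)\|^2\le m$. Fix a realization with $\|\sum_ih_i-m\bar h\|\le\sqrt m$.

The vectors $Ah_i$ and $Ak$ lie in $C$. The choice of $m$, inequality (1.1) and the monotonicity of $\rho$ give
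$$2\sqrt m\le\frac{\varepsilon m^{1/q}}M\le\rho\Big(\sum_iAh_i\Big)\le\rho\Big(A\Big(\sum_ih_i+mk\Big)\Big)\le m\|\bar h+k\|+\sqrt m.$$
Hence $\|\bar h+k\|\ge m^{-1/2}$, and this bound passes to the closure. □

Let $b(A)$ be the unit vector in the direction of $P_{\Gamma(A)}(0)$, and put $b(A)=0$ if $Y(A)=\emptyset$.

**Corollary 3.3.** *We have $\langle b(A),h\rangle\ge0$ for $h\in K(A)$, and $\langle b(A),h\rangle\ge m^{-1/2}$ for $h\in Y(A)$.*

*Proof.* We may assume that $Y(A)\ne\emptyset$. The point $v=P_{\Gamma(A)}(0)$ satisfies $\langle v,h\rangle\ge\|v\|^2$ for all $h\in\Gamma(A)$. The first claim follows because $v+K(A)\subseteq\Gamma(A)$. The second follows from $Y(A)\subseteq\Gamma(A)$ and Theorem 3.2. □

## 4. Algorithm and its convergence

The following algorithm has the form of a projected subgradient method (see [12] for scalar equilibrium problems), with directions supplied by AP.

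**Algorithm 4.1.**

*Step 0.* Choose an integer $T\ge1$ and a point $x_1\in X$. Set $t=1$.

*Step 1.* Obtain from the oracle a subgradient $A_t$ of $f(x_t,\cdot)$ at $x_t$.

*Step 2.* Compute $x_{t+1}=P_X\big(x_t-T^{-1/2}b(A_t)\big)$.

*Step 3.* If $t<T$, increase $t$ by one and go to Step 1.

*Step 4 (potential instances only).* Return an iterate $x_\tau$, $\tau\le T$, that minimizes $\max_{t\le T}\rho(G(x_\tau)-G(x_t))$.

The algorithm is well defined by Theorem 3.2, and it makes $T$ calls.

**Theorem 4.2.** *Suppose that $C$ satisfies a lower $q$-estimate with $q<2$, and let $r$ and $m$ be as in Section 3.*

(i) *For every instance and every solution $x^*$ of MP, at most $\sqrt{mT}$ of the indices $t\le T$ satisfy $\operatorname{gap}(x_t)\ge\varepsilon$.*

(ii) *For a potential instance and $T=m+1$, we have $\operatorname{res}(x_\tau)<2\varepsilon$.*

*Consequently, $N_C(\varepsilon)\le(4M/\varepsilon)^r+2$ for $0<\varepsilon\le1$.*

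*Proof.* (i) Since $P_X$ is nonexpansive,
$$\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-\frac2{\sqrt T}\langle b(A_t),x_t-x^*\rangle+\frac1T.$$
Summing over $t$ gives $\sum_{t\le T}\langle b(A_t),x_t-x^*\rangle\le\sqrt T$. By Proposition 3.1 and Corollary 3.3, every term is nonnegative, and each term with $\operatorname{gap}(x_t)\ge\varepsilon$ is at least $m^{-1/2}$. This proves (i).

(ii) Here $\sqrt{mT}<T$. By (i) and (2.1), some $s\le T$ satisfies $\operatorname{res}(x_s)<\varepsilon$. In particular, $\max_t\rho(G(x_s)-G(x_t))<\varepsilon$. The choice of $\tau$ then gives $\rho(G(x_\tau)-G(x_s))<\varepsilon$, and so
$$\operatorname{res}(x_\tau)\le\rho(G(x_\tau)-G(x_s))+\rho(G(x_s)-G(x^*))<2\varepsilon.$$
Replacing $\varepsilon$ by $\varepsilon/2$ gives the last assertion. □

**Remark 4.3.** Compared with [5, Theorem 4.4], Theorem 4.2 needs neither compactness of $X$ nor the directedness condition (P4). It also replaces the global maximization of $f(\cdot,x_m)$ by one oracle call. On the other hand, [5] allows locally convex $Z$, needs no bounded subgradients, and proves norm convergence of the iterates. Neither theorem contains the other.

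## 5. Lower bounds and optimality

In this section $C$ is again arbitrary. When $q=q(C)<2$, we put $r=2q/(2-q)$.

We first reduce the construction of hard instances to the Euclidean orthant. Call $u_1,\dots,u_m\in C$ an *$(m,\sigma)$-family* if
$$\rho(u_k)\ge\sigma\ \text{ for all }k,\qquad\rho\Big(\sum_ka_ku_k\Big)\le\|a\|_2\ \text{ for all }a\in\mathbb R^m.$$

**Lemma 5.1.** *For every $m\ge1$ there is an $(m,\sigma)$-family, with $\sigma=\frac12m^{-1/r}$ if $q(C)<2$ and $\sigma=\frac12$ if $q(C)\ge2$.*

*Proof.* We associate a Banach lattice with $C$. Let $I=(C\setminus\{0\})\times\mathbb N$, and let $v_i$ be the first component of $i\in I$. For finitely supported $a:I\to\mathbb R$, put
$$V(a)=\sum_i|a_i|v_i\in C,\qquad\|a\|_E=\rho(V(a)).$$
This is a lattice norm, because $\rho$ is sublinear, nondecreasing, and positive on $C\setminus\{0\}$. The completion $E$ is an infinite-dimensional Banach lattice in which the unit vectors form a $1$-unconditional basis.

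The map $V$ is additive on disjoint vectors. So (1.1) implies the corresponding estimate for finitely supported disjoint vectors of $E$, and by truncation for all disjoint vectors. Conversely, every finite family in $C\setminus\{0\}$ is the image under $V$ of distinct unit vectors. Hence the upper index of $E$ is $q=q(C)$.

Take $z_1,\dots,z_m$ from Theorem 2.6 with $\eta=1/4$. Truncate them to finite supports so that $\|z_k\|_E\ge1/2$. Truncation preserves disjointness and the upper estimate. The vectors $u_k=V(z_k)$ then satisfy $\rho(u_k)\ge1/2$ and
$$\rho\Big(\sum_ka_ku_k\Big)\le\rho\Big(\sum_k|a_k|u_k\Big)=\Big\|\sum_ka_kz_k\Big\|_E\le\|a\|_q.$$
If $q\ge2$, then $\|a\|_q\le\|a\|_2$ and we are done. If $q<2$, then $\|a\|_q\le m^{1/r}\|a\|_2$, and we divide each $u_k$ by $m^{1/r}$. □

Two functions have the same *germ* at a point if they agree in a neighborhood of it.

**Lemma 5.2.** *Let $u_1,\dots,u_m$ be an $(m,\sigma)$-family, and let $X\subseteq\mathbb R^n$ be compact and convex with diameter at most $D$. Let each coordinate $g_k$ of $g:\mathbb R^n\to\mathbb R^m$ be a maximum of finitely many affine functions, and let $\pi_k(h)$ be the largest absolute value of their linear parts at $h$. Suppose that $\|\pi(h)\|\le L\|h\|$ for all $h$, and that some $x^*\in X$ minimizes every $g_k$ on $X$. Then*
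$$G(x/D)=\frac1{LD}\sum_kg_k(x)u_k$$
*defines a potential instance on $X/D$, with an oracle whose answer at $x/D$ is determined by the germ of $g$ at $x$. Moreover,*
$$\operatorname{res}(x/D)\ge\frac\sigma{LD}\max_k\big(g_k(x)-g_k(x^*)\big).$$

*Proof.* Let $\xi_k$ be the least-norm subgradient of $g_k$ at $x$. It is determined by the germ, and it is a convex combination of the linear parts. Hence $|\langle\xi_k,h\rangle|\le\pi_k(h)$. It follows that $Ah=L^{-1}\sum_k\langle\xi_k,h\rangle u_k$ is a $C$-contraction. Since $u_k\in C$, it is a subgradient of $G$ at $x/D$.

Each term of $\sum_k(g_k(x)-g_k(x^*))u_k$ lies in $C$. So $x^*/D$ is an ideal minimizer, and the last inequality follows from (2.1) and the monotonicity of $\rho$. □

Below we work on $X$ before rescaling. We regard the output of a method with $N-1$ calls as its $N$-th query.

The next lemma is a form of the classical scalar lower bound of Nemirovsky and Yudin [10]; see [3] for randomized versions. We include a proof for completeness.

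**Lemma 5.3.** *Let $N\ge1$ and $\alpha=1/(2\sqrt N)$. There are $d\ge1$ and a random function $\varphi:\mathbb R^d\to[0,\infty)$, with finitely many realizations, such that:*

(i) *$\varphi$ is a maximum of finitely many $1$-Lipschitz affine functions, and vanishes at some $w^*\in\mathbb B^d$;*

(ii) *if a deterministic rule chooses $w_1,\dots,w_N\in\mathbb B^d$, each from the germs of $\varphi$ at the preceding points, then with probability at least $7/8$ we have $\varphi(w_t)>\alpha$ for all $t$.*

*Proof.* Put $\gamma=\alpha/(N+1)$. Choose distinct $j_1,\dots,j_N\in\{1,\dots,d\}$ uniformly at random, and set
$$a_t(w)=2\alpha-t\gamma-w(j_t),\qquad\varphi=\max\{0,a_1,\dots,a_N\}.$$
Then (i) holds with $w^*=2\alpha\sum_te_{j_t}$.

For (ii), consider the modified run in which the $t$-th query is answered by the germ of $\max\{a_1,\dots,a_t\}$. In this run $w_t$ depends only on $j_1,\dots,j_{t-1}$. It has at most $4/\gamma^2$ coordinates of absolute value at least $\gamma/2$. Therefore the event
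$$|w_t(j_i)|<\gamma/2\quad\text{for all }1\le t\le i\le N$$
has probability at least $1-4N^2/(\gamma^2(d-N))$. This is at least $7/8$ for large $d$.

On this event, $a_t(w_t)>\alpha$ and $a_t(w_t)>a_i(w_t)$ for all $i>t$. So every answer is the germ of $\varphi$, and the modified run is the true run. □

Our first lower bound hides one coordinate that could still be improved by a fixed amount.

**Proposition 5.4.** *If there is a $(64N^3,4\varepsilon)$-family, then $R_C(\varepsilon)\ge N$.*

*Proof.* Let $m=64N^3$, take $\varphi$ from Lemma 5.3, and let $X=\Delta_m\times\mathbb B^d$. For $l\in\{0,1,\dots,m\}$, define
$$g^l_k(y,w)=\max\Big\{\frac{\varphi(w)}{\sqrt m}-y(k),\ -\delta_{kl}\Big\},\qquad k=1,\dots,m,$$
where $\delta_{kl}$ is the Kronecker symbol. For $l\ge1$ we have $g^l\ge-e_l=g^l(e_l,w^*)$. Also $\pi_k(h,h')\le|h(k)|+\|h'\|/\sqrt m$. So Lemma 5.2 applies with $L=\sqrt2$ and $D=\sqrt6$.

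Run a deterministic method on $g^0$, and let $(y_t,w_t)$, $t\le N$, be its queries. By Lemma 5.3, with probability at least $7/8$ we have $\varphi(w_t)>\alpha$ for all $t$.

Choose $l\in\{1,\dots,m\}$ uniformly and independently of $\varphi$. Each $y_t$ has at most $\sqrt m/\alpha$ coordinates of size at least $\alpha/\sqrt m$, and $N\sqrt m/\alpha=m/4$. Hence, with probability at least $\frac78\cdot\frac34>\frac12$,
$$\varphi(w_t)/\sqrt m-y_t(l)>0\quad\text{for all }t\le N.$$

On this event $g^l$ and $g^0$ have the same germ at every query, so the method runs identically on $g^l$. At its output, $g^l_l$ is positive, whereas its minimum is $-1$. The residual therefore exceeds $4\varepsilon/\sqrt{12}>\varepsilon$.

Averaging over the finitely many pairs $(\varphi,l)$ shows that every randomized method with $N-1$ calls fails on some instance with probability greater than $1/2$. □

For the exact exponent, the number of coordinates must be nearly linear in $N$. We let an adversary change its subgradient operator after each query. The difficulty is to keep the coordinatewise maximum of all these operators Lipschitz in the Euclidean norm. We achieve this by renewing subspaces on a binary schedule, similar to the rebuilding scheme of Bentley and Saxe [2]. The maximum is then estimated by dyadic chaining, as in the Rademacher–Menshov inequality.

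**Proposition 5.5.** *Let $N\ge1$ and $\nu=\lfloor\log_2N\rfloor+1$. If there is an $(N\nu,12\nu\varepsilon)$-family, then $N_C(\varepsilon)\ge N$.*

*Proof.* Put $m=N\nu$, $n=m(N+1)+N$, $X=2\mathbb B^n$ and $\gamma=1/\big(2(N+1)^{3/2}\sqrt m\big)$.

For $1\le t\le N$, let $2^{j(t)}$ be the largest power of two dividing $t$, and put $t^-=t-2^{j(t)}$. We call $j(t)\in\{0,\dots,\nu-1\}$ the *level* of $t$. Binary expansion gives three facts:

- the intervals $(t^-,t]$ belonging to one level are disjoint;
- if $t^-<s<t$, then $s^-\ge t^-$;
- the chain $t,t^-,(t^-)^-,\dots$ reaches $0$ and meets each level at most once.

Fix a deterministic method. We proceed in four steps.

**(I) The answers.** We construct linear maps $J_t,B_t:\mathbb R^n\to\mathbb R^m$. Choose $J_0$ with $J_0J_0^*=I$, and put $B_0=J_0$. On receiving the query $x_t$, choose $J_t$ so that
$$J_tJ_t^*=I,\qquad J_tJ_s^*=0\ \ (s<t),\qquad J_tx_s=0\ \ (1\le s\le t).$$
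The value of $n$ leaves room for this choice. Put $v_t=B_{t-1}x_t$, and let $P_t$ be the orthogonal projection of $\mathbb R^m$ onto
$$W_t=\operatorname{span}\{v_s:t^-<s\le t\}.$$
Define
$$B_t=(I-P_t)B_{t-1}+P_tJ_t.\tag{5.1}$$
Let $a_{t,k}(x)=(N+1-t)\gamma-(B_tx)_k$ for $0\le t\le N$. Answer the query $x_t$ as in Lemma 5.2, with $L=3\nu$ and $D=4$, using the germ of $\big(\max_{0\le s\le t}a_{s,k}\big)_{k\le m}$.

Since $v_t\in W_t$, induction on $t$ gives
$$B_tx_s=0\quad\text{for }1\le s\le t.\tag{5.2}$$
If $t^-<s<t$, then $B_s-B_{s-1}$ has range in $W_s\subseteq W_t$. Therefore we also have
$$B_t=(I-P_t)B_{t^-}+P_tJ_t.\tag{5.3}$$

**(II) A maximal inequality.** We claim that, for every $h\in\mathbb R^n$,
$$\Big(\sum_{k=1}^m\max_{0\le t\le N}|(B_th)_k|^2\Big)^{1/2}\le3\nu\|h\|.\tag{5.4}$$
Put $z_t=B_th$, $c_t=P_tJ_th$ and $\Theta_t=\|z_t\|^2+\sum_{s>t}\|c_s\|^2$. The isometries $J_t^*$ have mutually orthogonal ranges, so $\Theta_0\le\|h\|^2$.

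The two terms in (5.1) have orthogonal ranges, which gives
$$\Theta_{t-1}-\Theta_t=\|P_tz_{t-1}\|^2\ge0.$$
In the same way, (5.3) gives $\|z_t\|^2=\|z_{t^-}\|^2-\|P_tz_{t^-}\|^2+\|c_t\|^2$. Hence
$$\|P_tz_{t^-}\|^2\le\Theta_{t^-}-\Theta_t.$$

By (5.3), $z_t-z_{t^-}=c_t-P_tz_{t^-}$. The intervals of a level $j$ are disjoint and $\Theta$ is nonincreasing, so
$$\sum_{j(t)=j}\|z_t-z_{t^-}\|^2\le2\sum_t\|c_t\|^2+2\Theta_0\le4\|h\|^2.$$
Telescoping along the chain from $t$ to $0$ yields
$$\max_t|(z_t)_k|\le|(z_0)_k|+\sum_{j=0}^{\nu-1}\Big(\sum_{j(t)=j}|(z_t-z_{t^-})_k|^2\Big)^{1/2}.$$
Taking Euclidean norms in $k$ bounds the left side of (5.4) by $(1+2\nu)\|h\|$. This proves the claim.

**(III) A common minimizer.** Let $U=J_0^*+\sum_{t=1}^NJ_t^*P_t$. Then $J_0U=I$, and $J_tU=P_t$ for $t\ge1$. By (5.1) and induction, $B_tU=I$ for every $t$.

We have $\|Ua\|^2=\|a\|^2+\sum_t\|P_ta\|^2$. Thus $\|U\|\le\sqrt{N+1}$, and
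$$\sum_{k=1}^m\|Ue_k\|^2=m+\sum_{t=1}^N\dim W_t\le m+N\nu=2m.$$
Choose $l$ with $\|Ue_l\|\le\sqrt2$. With $\mathbf 1=(1,\dots,1)$, put
$$x^*=U\big(e_l+(N+1)\gamma\mathbf 1\big),\qquad g_k=\max\{a_{0,k},\dots,a_{N,k},-\delta_{kl}\}.$$
Then $\|x^*\|\le\sqrt2+\frac12<2$, and $a_{t,k}(x^*)=-t\gamma-\delta_{kl}$. So $x^*\in X$ and $g\ge-e_l=g(x^*)$. By (5.4), Lemma 5.2 applies to $g$ with $L=3\nu$ and $D=4$.

**(IV) Consistency and error.** By (5.2), $a_{t,k}(x_s)=(N+1-t)\gamma$ for $t\ge s$. Hence $a_{s,k}(x_s)$ is positive and strictly exceeds $a_{t,k}(x_s)$ for every $t>s$. The germ of $g$ at $x_s$ is therefore the germ used in (I).

So the run in (I) is the run of the method on the fixed instance given by $g$. Since $g_l(x_s)>0$ and $g_l(x^*)=-1$, every query, including the output, has residual greater than $12\nu\varepsilon/(LD)=\varepsilon$. □

We can now prove the main result.

**Theorem 5.6.** *Let $C\ne\{0\}$ be a closed convex pointed cone in a real Banach space, and let $q=q(C)$. The complexities $N_C$ and $R_C$ of potential instances satisfy the following.*

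(i) *If $q\ge2$, then $N_C(\varepsilon)=R_C(\varepsilon)=\infty$ for $0<\varepsilon\le1/8$.*

(ii) *If $q<2$, then*
$$\lim_{\varepsilon\to0}\frac{\log N_C(\varepsilon)}{\log(1/\varepsilon)}=r=\frac{2q}{2-q},\qquad R_C(\varepsilon)\ge\Big\lfloor\tfrac14(8\varepsilon)^{-r/3}\Big\rfloor.$$

(iii) *If $q<2$ and $C$ satisfies a lower $q$-estimate with constant $M$, then there is $c_q>0$ such that, for all small $\varepsilon$,*
$$\frac{c_q\,\varepsilon^{-r}}{(\log(1/\varepsilon))^{r+1}}\le N_C(\varepsilon)\le(4M/\varepsilon)^r+2.$$

*Proof.* (i) By Lemma 5.1 there are $(m,\frac12)$-families for all $m$. So Proposition 5.4 applies for every $N$.

(ii) If $1\le N\le\frac14(8\varepsilon)^{-r/3}$, then $\frac12(64N^3)^{-1/r}\ge4\varepsilon$. Lemma 5.1 and Proposition 5.4 give the bound on $R_C$.

Next, let $\varepsilon$ be small, and put
$$\mu=r\log_2(1/\varepsilon)+1,\qquad N=\big\lfloor(24\varepsilon)^{-r}\mu^{-r-1}\big\rfloor.$$
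Then $1\le N\le\varepsilon^{-r}$, so $\nu=\lfloor\log_2N\rfloor+1\le\mu$. It follows that $N\nu\le(24\nu\varepsilon)^{-r}$, that is, $\frac12(N\nu)^{-1/r}\ge12\nu\varepsilon$. Lemma 5.1 and Proposition 5.5 give
$$N_C(\varepsilon)\ge N\ge c_q\,\varepsilon^{-r}(\log(1/\varepsilon))^{-r-1}.\tag{5.5}$$
So the lower limit in (ii) is at least $r$.

For every $q'\in(q,2)$, the cone satisfies a lower $q'$-estimate. By Theorem 4.2 the upper limit is at most $2q'/(2-q')$. Now let $q'$ decrease to $q$.

(iii) Combine (5.5) with Theorem 4.2. □

Example 2.2 gives the following consequence.

**Corollary 5.7.** *Let $C$ be the positive cone of an infinite-dimensional $L^p(\mu)$, $1\le p\le\infty$, or of $S_p$, $1\le p<\infty$. If $p<2$, then $N_C(\varepsilon)$ has order $\varepsilon^{-2p/(2-p)}$, up to a power of $\log(1/\varepsilon)$. If $p\ge2$, then $R_C(1/8)=\infty$.*

**Remark 5.8.**

(i) The Lorentz cone in $\mathbb R\times\ell^2$ and the cone $\ell^\infty_+$ both have interior points. The first has exponent $2$, while the second admits no rate. The cones $\ell^{3/2}_+$ and $\ell^2_+$ both have empty interior. The first has exponent $6$, while the second admits no rate.

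(ii) No cone has an intermediate behavior: if $R_C(1/8)$ is finite, then $N_C(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$.

(iii) For $q(C)<2$, the exponent of $R_C$ lies between $r/3$ and $r$. We have not determined it.

Theorem 4.2(i) controls only the gap of a non-potential instance. Our last result shows that the full residual cannot be controlled in infinite-dimensional lattices, even for $Z=L^1$ and $C$-monotone $f$.

**Theorem 5.9.** *Let $C$ be the positive cone of an infinite-dimensional Banach lattice $Z$. For every integer $\kappa\ge0$, there is a compact convex subset of a Euclidean space, of diameter at most one, with the following property. For every randomized method with $\kappa$ calls, there is a Lipschitz instance on this set, with $f(x,y)=-f(y,x)$, on which the output has residual greater than $1/64$ with probability greater than $1/2$.*

*Proof.* The calls and the output involve $N=2\kappa+1$ points, which we treat as successive queries. Let $q$ be the upper index of $Z$. If $q\ge2$, Theorem 2.6 supplies $(m,\frac12)$-families for all $m$, and the instances of Proposition 5.4 prove the assertion. So assume that $q<2$.

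**(I) The instances.** Take $\alpha$, $\varphi$ and $w^*$ from Lemma 5.3, and put $\gamma=\alpha/(N+1)$. Choose integers $m=m_0>m_1>\dots>m_N=1$ with $m_t/\sqrt{m_{t-1}}\le\gamma/(16N)$. Let $S_0=\{1,\dots,m\}$, and let $S_t$ be a uniformly random subset of $S_{t-1}$ of size $m_t$. Write $S_N=\{l\}$. Let $i$ be uniform in $\{1,2,3,4\}$. The function $\varphi$, the chain $(S_t)$ and the index $i$ are chosen independently.

Give $\Omega=\{-1,1\}^m$ the uniform probability. Theorem 2.6, applied with $2^m$ vectors, provides a lattice homomorphism $Q:\mathbb R^\Omega\to Z$ with $\frac12\|a\|_{L^q}\le\|Qa\|\le\|a\|_{L^q}$. In particular,
$$\|Qa\|\le\|a\|_{L^2},\qquad\rho(Qa)=\|Q(a^+)\|\ge\tfrac12\|a^+\|_{L^1}.\tag{5.6}$$

For $y\in\mathbb R^m$, define functions on $\Omega$ by
$$(R_ty)(\omega)=\sum_{k\in S_t}y(k)\omega_k,\qquad\psi(y)=\max_{0\le t\le N}(R_ty-t\gamma).$$
The sequence $R_Ny,\dots,R_0y$ is a martingale. Doob's inequality gives $\big\|\max_t|R_ty|\big\|_{L^2}\le2\|y\|$.

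Let $X=\mathbb B^m\times\mathbb B^d\times\Delta_4$, which has diameter $D=\sqrt{10}$. For $x=(y,w,\theta)$ and $x'=(y',w',\theta')$, put $\Phi(x)=\psi(y)+\varphi(w)$ and
$$F(x,x')=\Phi(x')-\Phi(x)+\theta_i\Phi(x')^--\theta'_i\Phi(x)^-.$$
This bifunction is skew-symmetric and Lipschitz on $X\times X$. Since $\Phi+\theta_i\Phi^-=\max\{\Phi,(1-\theta_i)\Phi\}$, each coordinate of $F(x,\cdot)$ is a maximum of finitely many affine functions.

In a direction $(h,h',h'')$, the linear parts of these functions are bounded pointwise on $\Omega$ by
$$\max_t|R_th|+\|h'\|+\|h''\|\,\Phi(x)^-.$$
As $\Phi(x)^-\le|R_0y|$, this bound has $L^2$ norm at most
$$2\|h\|+\|h'\|+\|h''\|\le L\|(h,h',h'')\|,\qquad L=\sqrt6.$$

Define $f(x/D,x'/D)=(LD)^{-1}QF(x,x')$, and let the oracle use least-norm subgradients in each coordinate, as in Lemma 5.2. Then (A1) and (A2) hold by (5.6). The point $x^*=(0,w^*,e_i)$ satisfies $\Phi(x^*)=0$ and $F(x,x^*)=-\Phi(x)^+\le0$. So (A3) holds as well.

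**(II) The queries do not reveal $i$.** Run a deterministic method on $F^0(x,x')=\Phi(x')-\Phi(x)$, with the same scaling and oracle rule. Let $x_t=(y_t,w_t,\theta^t)$ be its queries. They do not depend on $i$. Conditioning on $(S_t)$ and applying Lemma 5.3, we find that $\varphi(w_t)>\alpha$ for all $t$ with probability at least $7/8$.

Now condition on $\varphi$. Consider the modified run in which $\psi$ is replaced, at the $t$-th query, by $\max_{0\le s\le t}(R_sy-s\gamma)$. There $y_t$ depends only on $S_0,\dots,S_{t-1}$, so
$$\mathbb E\sum_{k\in S_t}|y_t(k)|\le\frac{m_t}{m_{t-1}}\sqrt{m_{t-1}}\le\frac\gamma{16N}.$$
By Markov's inequality, with probability at least $7/8$ all $N$ of these sums are smaller than $\gamma/2$. In that case $|R_sy_t|<\gamma/2$ on $\Omega$ for all $s\ge t$. The terms of $\psi(y_t)$ with $s>t$ are then strictly smaller than the term with $s=t$. So the modified run is the true run, and $\psi(y_t)>-(N+1)\gamma=-\alpha$ on $\Omega$.

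Altogether, with probability at least $3/4$ we have $\Phi(x_t)>0$ on $\Omega$ for all $t$. On this event $F$ and $F^0$ agree near every queried pair, so the method runs identically on $F$.

**(III) The error.** At most one coordinate of $\theta^N$ exceeds $1/2$. Hence, with probability at least $\frac34\cdot\frac34>\frac12$, the event in (II) occurs and $\theta^N_i\le1/2$.

In that case take $x'=(e_l,w^*,\theta^N)$, so that $\Phi(x')(\omega)=\omega_l$. On the half of $\Omega$ where $\omega_l=-1$,
$$F(x_N,x')=-1+\theta_i^N-\Phi(x_N)<-\tfrac12.$$
By (5.6), the residual of the output is at least $\frac1{8LD}=\frac1{8\sqrt{60}}>\frac1{64}$. Averaging over the finitely many instances extends the conclusion to randomized methods. □

## References

[1] I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, arXiv:2504.03432.

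[2] J. L. Bentley, J. B. Saxe, *Decomposable searching problems I. Static-to-dynamic transformation*, J. Algorithms, **1** (1980), 301–358.

[3] J. Diakonikolas, C. Guzmán, *Lower bounds for parallel and randomized convex optimization*, arXiv:1811.01903.

[4] Y. Efroni, B. Kretzu, D. Jiang, J. Bhandari, Z. Zhu, K. Ullrich, *Aligned multi objective optimization*, arXiv:2502.14096.

[5] J.-X. Huang, S.-H. Wang, J.-Y. Mao, *A general iterative algorithm for vector equilibrium problem*, J. Nonlinear Sci. Appl., **10** (2017), 4337–4351.

[6] A. N. Iusem, W. Sosa, *Iterative algorithms for equilibrium problems*, Optimization, **52** (2003), 301–316.

[7] B. Kretzu, K. Ullrich, Y. Efroni, *Simple optimizers for convex aligned multi-objective optimization*, arXiv:2509.05811.

[8] J.-L. Krivine, *Sous-espaces de dimension finie des espaces de Banach réticulés*, Ann. of Math., **104** (1976), 1–29.

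[9] C. A. McCarthy, *$c_p$*, Israel J. Math., **5** (1967), 249–271.

[10] A. S. Nemirovsky, D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, New York, (1983).

[11] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. V, École Polytechnique, Palaiseau, (1981).

[12] P. Santos, S. Scheimberg, *An inexact subgradient algorithm for equilibrium problems*, Comput. Appl. Math., **30** (2011), 91–107.

[13] A. R. Schep, *Krivine's theorem and the indices of a Banach lattice*, Acta Appl. Math., **27** (1992), 111–121.

[14] S.-H. Wang, Q.-Y. Li, *A projection iterative algorithm for strong vector equilibrium problem*, Optimization, **64** (2015), 2049–2063.
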